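# Approximating All Common Interacted Ratios in $\tilde O(m^{5/4})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Collaboration-Aware Graph Convolutional Network (CAGCN) weights each user–item edge by its Common Interacted Ratio (CIR), the average similarity of one neighbor to the whole neighborhood. These weights are computed exactly, and the cost of approximating them appears not to have been studied. We first bound how many edges can have a small CIR, since these are the edges that sampling handles badly. We then give a combinatorial algorithm that estimates every CIR of an $m$-edge graph within a factor $1\pm\varepsilon$, in time $\tilde O(\varepsilon^{-2}m^{5/4})$ and near-linear space. It covers all four similarities used by CAGCN. Under the Boolean matrix multiplication hypothesis, exact combinatorial computation needs exponent $3/2$, and $5/4$ is the optimal combinatorial exponent of approximation for two of the four similarities. For the other two, we prove a lower bound of $7/6$ from the same hypothesis and of $5/4$ from a set disjointness problem.

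**Keywords:** recommender systems, graph neural networks, butterfly counting, fine-grained complexity

## 1 Introduction

Graph-based recommenders such as LightGCN [2] propagate embeddings along user–item interactions, with edge weights that depend only on degrees. Wang, Zhao, Zhang and Derr [1] obtained better recommendations by weighting each edge with its CIR. Degree weights take linear time to compute. For CIR, they give a preprocessing bound of $O(|\mathcal V|^3)$, or about $|\mathcal V|^{2.8}$ with Strassen's algorithm.

Sparsity helps only up to a point. Enumerating two-step paths gives every CIR in time $O(m\Delta)$, where $\Delta$ is the maximum degree, and this can be quadratic in $m$. The common-neighbor variant amounts to counting the 4-cycles through each edge, which takes $O(m^{3/2})$ time [3, 4]. Fast matrix multiplication counts 4-cycles with exponent $(4\omega-1)/(2\omega+1)$ [5], which is $7/5$ even if $\omega=2$.

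A recommender does not need exact weights. However, CIRs are often tiny and are then normalized or ranked, so the error should be relative. This leads to our question: *how fast can the CIRs of all edges be computed to small relative error?* Our contributions are the following.

- **Analysis of small CIRs.** An upper bound on the CIRs of a set of edges limits the size of the set and the number of paths that leave it.
- **An algorithm with exponent 5/4.** All CIRs can be approximated in time $\tilde O(\varepsilon^{-2}m\min\{m^{1/4},\sqrt\Delta\})$ on every graph. To our knowledge, this is new even for the number of three-step walks between the endpoints of each edge.
- **Matching lower bounds.** For the common-neighbor and Leicht–Holme–Newman variants, a smaller exponent would give truly subcubic Boolean matrix multiplication through a combinatorial reduction. For every variant, it would speed up a natural set disjointness problem.

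We begin with the structure that the algorithm exploits.

## 2 Analysis on Common Interacted Ratio

Let $\mathcal G$ be a bipartite graph with users $\mathcal U$, items $\mathcal I$, $m$ edges and no isolated nodes. Write $N_u$ for the neighborhood of $u$, $d_u=|N_u|$, and $c_{ij}=|N_i\cap N_j|$. The notation $\tilde O$ hides powers of $\log m$. Arithmetic has unit cost, and adjacency is tested by binary search.

For a similarity $s$ and an edge $(u,j)$, put

$$F_{uj}=\sum_{i\in N_u}s(i,j),\qquad \widetilde\Phi_{uj}=\frac{F_{uj}}{\sum_{i\in N_u}F_{ui}}. \tag{1}$$

Up to a constant factor, the CIR is $\phi_u(j)=F_{uj}/d_u$, and $\widetilde\Phi_{uj}$ is the normalized weight used in message passing. This is the default setting $\widehat L=1$ of [1]. We take the center $u$ to be a user. Item centers are handled by exchanging the two sides.

**Definition 1 (Admissible similarity).** A similarity is *admissible* if $s(i,j)=\pi_{ij}\,c_{ij}/g(d_i,d_j)$, where:

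1. The function $g$ is positive, computable in constant time, and nondecreasing in each argument. Moreover, $g(a,b)/a$ is nonincreasing in $a$, and $g(a,b)/b$ is nonincreasing in $b$.
2. We have $\pi_{ij}\in[1/2,1]$, and a random variable in $[0,1]$ with mean $\pi_{ij}$ can be drawn in expected time $\tilde O(1)$.

The similarities in [1] are common neighbors (CN), Leicht–Holme–Newman (LHN), Jaccard (JC) and Salton cosine (SC). Appendix A shows that all four are admissible.

The quantity $F_{uj}$ is a weighted count of walks $u,i,v,j$, with repeated nodes allowed. We group these walks by degree. For a power of two $x$, let $\mathcal U_x$ and $\mathcal I_x$ be the users and items with degree in $[x,2x)$. Each of these sets has at most $m/x$ nodes.

A *cell* $(x,y,z,w)$ consists of the walks with $u\in\mathcal U_x$, $j\in\mathcal I_y$, $i\in\mathcal I_z$ and $v\in\mathcal U_w$. Within a cell, let $H_{uj}$ be the set of edges between $N_u\cap\mathcal I_z$ and $N_j\cap\mathcal U_w$, and define

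$$a_u=|N_u\cap\mathcal I_z|,\quad b_j=|N_j\cap\mathcal U_w|,\quad \rho_{ij}=\frac{\pi_{ij}\,g(z,y)}{g(d_i,d_j)},\quad W_{uj}=\sum_{(i,v)\in H_{uj}}\rho_{ij}.$$

Definition 1 gives $\rho_{ij}\in[1/8,1]$. Summing over the cells that belong to the edge $(u,j)$, we obtain

$$F_{uj}=\sum_{z,w}\frac{W_{uj}}{g(z,y)}. \tag{2}$$

Until Section 3.2, fix a cell, a number $t>0$, and a nonempty set $Q$ of edges in $\mathcal U_x\times\mathcal I_y$ that all satisfy $F_{uj}\le t$. Put

$$\tau=t\,g(z,y),\quad \mu=\min(y,z),\quad k=\min(x,y,z),\quad r=\sqrt{xy/\tau},\quad D=m^{1/4}.$$

We want to estimate each $W_{uj}$ with standard deviation $O(\tau)$. Section 3 gives two samplers for this task. One costs about $k$ per edge. The other costs about $r$ per edge, plus the cost of building tables. To choose between them, we ask two questions.

- $\boldsymbol{Q_1}$: What does a small CIR imply near one edge?
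- $\boldsymbol{Q_2}$: How many expensive edges can have a small CIR?

### 2.1 What does a small CIR imply near one edge?

**Lemma 1.** Every $(u,j)\in Q$ satisfies

$$\text{(a)}\ \sum_{i\in N_u\cap\mathcal I_z}c_{ij}\le8\tau,\qquad \text{(b)}\ \sum_{i\in N_u\cap\mathcal I_y}c_{ij}\le\frac{8\tau y}{\mu},\qquad \text{(c)}\ |H_{uj}|,\ a_u,\ \mu\le8\tau.$$

*Proof.* For $i\in\mathcal I_z$ we have $s(i,j)\ge c_{ij}/(8g(z,y))$, which gives (a). In the same way, the sum in (b) is at most $8t\,g(y,y)$. Definition 1 gives $g(y,y)\le(y/\mu)\,g(z,y)$, and (b) follows.

The sum in (a) is at least $|H_{uj}|$. It is also at least $a_u$, because $u$ is a common neighbor of $i$ and $j$. The sum in (b) contains the term $c_{jj}=d_j\ge y$, so $\mu\le8\tau$. ∎

This gives the answer $\boldsymbol{A_1}$: *a small CIR limits the overlap of $j$ with the other items of $u$, both in the degree class being counted and in the class of $j$ itself.*

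### 2.2 How many expensive edges can have a small CIR?

**Lemma 2.** Every $R\subseteq Q$ satisfies

$$\Big(\sum_{(u,j)\in R}a_u\Big)^2\le 8\tau|R|\,\frac{m^2}{yz},\qquad \Big(\sum_{(u,j)\in R}b_j\Big)^2\le\frac{8\tau y}{\mu}|R|\,\frac{m^2}{xw}.$$

*Proof.* For $j\in\mathcal I_y$ and $i\in\mathcal I_z$, let $n_{ji}$ count the users $u\in N_i$ with $(u,j)\in R$. Then $\sum n_{ji}=\sum_R a_u$ and $n_{ji}\le c_{ij}$. By Lemma 1(a),

$$\sum n_{ji}^2\le\sum n_{ji}c_{ij}=\sum_{(u,j)\in R}\ \sum_{i\in N_u\cap\mathcal I_z}c_{ij}\le8\tau|R|.$$

There are at most $m^2/(yz)$ pairs $(j,i)$, so Cauchy–Schwarz gives the first inequality.

For $u\in\mathcal U_x$ and $v\in\mathcal U_w$, let $n_{uv}$ count the items $j\in N_v$ with $(u,j)\in R$. Then $\sum n_{uv}=\sum_R b_j$. By Lemma 1(b),

$$\sum n_{uv}^2\le\sum_{(u,j)\in R}\ \sum_{j':(u,j')\in R}c_{jj'}\le\frac{8\tau y}{\mu}|R|.$$

Cauchy–Schwarz over the at most $m^2/(xw)$ pairs $(u,v)$ gives the second inequality. ∎

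Call a user $u$ *crowded* if $a_uz>\tau xD$, and an item $j$ *crowded* if $b_jw>\tau yD$. These are the nodes whose tables would be too large.

**Lemma 3.** We have $|Q|\min(k,r)\le2m^{5/4}$. If $k>D$, then also

$$\sum_{\substack{(u,j)\in Q\\u\text{ crowded}}}a_u\le8m^{5/4},\qquad \sum_{\substack{(u,j)\in Q\\j\text{ crowded}}}b_j\le8m^{5/4}.$$

*Proof.* Neither $Q$ nor $\tau$ depends on $w$, so we may apply Lemma 2 with $w=x$. For this choice, $b_j$ is at least the degree of $j$ in $Q$. Hence

$$\sum_Q b_j\ge\sum_j\deg_Q(j)^2\ge|Q|^2y/m.$$

Substituting this into the second inequality of Lemma 2 gives $|Q|^3r^2\le8m^4/(\mu x)\le8m^4/k^2$. Since $|Q|\le m$,

$$\big(|Q|\min(k,r)\big)^4\le|Q|^4k^2r^2\le8m^5.$$

Now return to the given $w$. Let $R$ be the set of edges of $Q$ with a crowded user. Then $|R|\le\frac{z}{\tau xD}\sum_R a_u$, and Lemma 2 gives $\sum_R a_u\le8m^2/(xyD)$.

Let $R'$ be the set of edges of $Q$ with a crowded item. Then $|R'|\le\frac{w}{\tau yD}\sum_{R'}b_j$, and Lemma 2 gives $\sum_{R'}b_j\le8m^2/(x\mu D)$.

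When $k>D$, both bounds are at most $8m^2/D^3=8m^{5/4}$. ∎

This gives the answer $\boldsymbol{A_2}$: *the cheaper of the two per-edge costs sums to $O(m^{5/4})$, and so does the cost of treating crowded nodes separately.*

## 3 Approximating Collaboration-Aware Weights

We describe the two samplers and then combine them using Lemma 3.

### 3.1 Direct and Shared Sampling

Call an estimate of $W_{uj}$ *good* if it is unbiased and has variance at most $88\tau^2$. A *mark* for $(i,v)\in H_{uj}$ is a fresh random variable in $[0,1]$ with mean $\rho_{ij}$. By Definition 1, a mark can be drawn in expected time $\tilde O(1)$.

**Lemma 4 (Direct sampling).** For one edge $(u,j)\in Q$, a good estimate can be computed in expected time $\tilde O(1+\min(a_u,b_j,z))$. In particular, the time is $\tilde O(k)$.

*Proof.* If $b_j\le2z$, take as candidates all pairs in $(N_u\cap\mathcal I_z)\times(N_j\cap\mathcal U_w)$. Otherwise, a candidate is an item of $N_u\cap\mathcal I_z$ together with a position, at most $2z$, in its adjacency list. In both cases there are $\Lambda=a_u\min(b_j,2z)$ candidates, and each edge of $H_{uj}$ corresponds to exactly one. If $\Lambda=0$, return zero.

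Draw $n=\lceil\Lambda/\tau\rceil$ independent uniform candidates. Add the marks of those that lie in $H_{uj}$, and multiply by $\Lambda/n$. The result is unbiased, with variance at most $(\Lambda/n)|H_{uj}|\le8\tau^2$.

By Lemma 1(c), $a_u\le8\tau$ and $\min(b_j,2z)\le2\mu\le16\tau$. Therefore $\Lambda/\tau\le16\min(a_u,b_j,z)$. ∎

The second sampler shares work among edges. Sampling the users $v$ has high variance when a few of them carry most of $H_{uj}$. But each item meets those few users only a few times, so their edges can be counted by sampling items instead. Random pivots identify such users without computing any $c_{uv}$.

**Lemma 5 (Shared sampling).** Let $R\subseteq Q$, and let $p,q\in(0,1]$ satisfy $pq=1/\tau$. Good estimates for all edges of $R$ can be computed in space $O(m)$ and expected time

$$\tilde O\Big(m+\sum_u\frac{a_uz}{\tau}+\sum_j\frac{b_jw}{\tau}+\sum_{(u,j)\in R}(pa_u+qb_j)\Big). \tag{3}$$

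The first two sums range over the distinct endpoints of $R$.

*Proof.* Draw three independent samples.

- $S_1$: select each $v\in\mathcal U_w$ with probability $q$, and keep each edge from a selected $v$ to $\mathcal I_z$ with probability $p$.
- $S_2$: select each $i\in\mathcal I_z$ with probability $p$, and keep each edge from a selected $i$ to $\mathcal U_w$ with probability $q$.
- $P$: make each $i\in\mathcal I_z$ a pivot with probability $p$.

Call $v$ *heavy* for $u$ if $N_u\cap N_v\cap P\ne\emptyset$, and *light* otherwise. Fix $(u,j)\in R$ and write $H=H_{uj}$. Add the marks of the edges of $H\cap S_1$ whose user is light, and the marks of the edges of $H\cap S_2$ whose user is heavy. The estimate $X$ is $\tau$ times this sum.

*Mean.* Given $P$, each edge of $H$ is counted with probability exactly $1/\tau$. Thus $\mathbb E[X\mid P]=W_{uj}$, and consequently $\operatorname{Var}X=\mathbb E\operatorname{Var}(X\mid P)$.

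*Variance.* Let $h_v$ be the degree of $v$ in $H$. Let $h'_i$ be the number of heavy neighbors of $i$ in $H$. Given $P$, the variable $X$ is a sum of independent contributions, one from each light user and one from each item. A light user's contribution has second moment at most

$$\tau^2q\,(ph_v+p^2h_v^2)=\tau(h_v+ph_v^2).$$

The same calculation applies to items, with $p$ and $q$ exchanged. Hence

$$\operatorname{Var}(X\mid P)\le2\tau|H|+\tau\sum_{v\text{ light}}ph_v^2+\tau q\sum_i(h'_i)^2.$$

A user $v\in N_j\cap\mathcal U_w$ is light with probability $(1-p)^{h_v}$, and $ph_v(1-p)^{h_v}\le1$. The second term therefore has mean at most $\tau|H|$.

Let $Z$ be the number of heavy users in $N_j\cap\mathcal U_w$. Then $\sum_i(h'_i)^2\le Z|H|$ and $\mathbb EZ\le\sum_v ph_v=p|H|$. The third term therefore has mean at most $|H|^2$. By Lemma 1(c),

$$\operatorname{Var}X\le3\tau|H|+|H|^2\le88\tau^2.$$

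*Time.* In time $O(m)$, record each node's incident edges in $S_1$ and $S_2$, its selected neighbors, and its pivot neighbors.

Process the users of $R$ one at a time. For a user $u$, build a table of all $S_1$-edges incident to $N_u\cap\mathcal I_z$, grouped by their user endpoint. Its expected size is at most $2a_uz/\tau$. For each $(u,j)\in R$, look up the selected users of $N_j$ in the table. This lists $H_{uj}\cap S_1$ with $qb_j$ expected lookups.

Symmetrically, a table of expected size at most $2b_jw/\tau$ for each item $j$ lists $H_{uj}\cap S_2$ with $pa_u$ expected lookups. Each table has at most $m$ entries and is discarded after use.

For one $(u,j)$, the expected number of listed edges is $2|H|/\tau\le16$, and these edges are independent of $P$. For each of them, we test heaviness by scanning $N_u\cap P$, whose expected size is $pa_u$. Adding these costs gives (3). ∎

**Lemma 6.** Good estimates for all edges of $Q$ can be computed in expected time $\tilde O(m\min\{m^{1/4},\sqrt\Delta\})$.

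*Proof.* We first obtain $\tilde O(m^{5/4})$. If $k\le\max(D,r)$, use direct sampling on all of $Q$. The cost is $\tilde O(|Q|k)$. If $k\le D$, then $|Q|k\le mD$. If $k\le r$, then $|Q|k\le 2m^{5/4}$ by Lemma 3.

If $k>\max(D,r)$, use direct sampling on the edges with a crowded endpoint. By Lemmas 3 and 4, this costs $\tilde O(m^{5/4})$. On the remaining edges, use shared sampling with $p=r/x$ and $q=r/y$. Both are below $1$, and $pq=1/\tau$. No endpoint is crowded, so the first two sums in (3) are at most $(m/x)\,xD$ and $(m/y)\,yD$. The last sum is at most $4r|Q|\le8m^{5/4}$ by Lemma 3.

We now obtain $\tilde O(m\sqrt\Delta)$. If $\tau\le\sqrt\Delta$, direct sampling suffices because $a_u\le8\tau$. Otherwise, use shared sampling on $Q$ with $p=\sqrt\Delta/\tau$ and $q=1/\sqrt\Delta$. Each of $z/\tau$, $w/\tau$, $pa_u$ and $qb_j$ is then $O(\sqrt\Delta)$, while $\sum_u a_u$ and $\sum_j b_j$ are at most $m$. ∎

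### 3.2 Full Algorithm and Complexity

**Theorem 1.** Fix an admissible similarity and $\varepsilon\in(0,1)$. There is a randomized algorithm that, with probability at least $1-1/m$, estimates $F_{uj}$ within a factor $1\pm\varepsilon$ for all edges simultaneously. It uses space $\tilde O(m)$ and time

$$\tilde O\big(\varepsilon^{-2}\,m\min\{m^{1/4},\sqrt\Delta\}\big).$$

*Proof.* Since $\sum_{i\in N_u}c_{ij}\le m$ and $F_{uj}\ge s(j,j)$, we have

$$\frac{1}{2m\,g(1,1)}\le F_{uj}\le\frac{m}{g(1,1)}.$$

Start with $t=m/g(1,1)$ and with all edges active. We maintain the invariant that every active edge has $F_{uj}\le t$.

In each round, apply Lemma 6 independently to the active edges of each of the $O(\log^4m)$ cells, and combine the results by (2). For every active edge, this gives an unbiased estimate of $F_{uj}$ with variance $O(t^2\log^2m)$.

A *trial* averages $O(\varepsilon^{-2}\log^2m)$ independent runs of this procedure. It is aborted, and returns zeros, if it takes more than ten times the bound on its expected time. By the inequalities of Markov and Chebyshev, a trial estimates a given $F_{uj}$ within $\varepsilon t/8$ with probability at least $4/5$. Let $\widehat F_{uj}$ be the median of $O(\log m)$ trials. With probability $1-m^{-10}$, all active edges satisfy $|\widehat F_{uj}-F_{uj}|\le\varepsilon t/8$.

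If $\widehat F_{uj}>3t/8$, output it and deactivate the edge. In this case $F_{uj}>t/4$, so the relative error is below $\varepsilon/2$. Every remaining edge has $F_{uj}\le t/2$, so halving $t$ preserves the invariant. After $O(\log m)$ rounds no edge is active, and a union bound over the rounds completes the proof. ∎

**Corollary 1.** Within the same time, the following can be obtained with high probability.

1. Edge weights for CAGCN or CAGCN\* that preserve every entry of the $l$-step propagation matrix within a factor $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{l}$, for every $l$.
2. In any simple graph, the number $\square_{uv}$ of 4-cycles through each edge $uv$, with error at most $\varepsilon(\square_{uv}+d_u+d_v)$.

*Proof.* Each $\widetilde\Phi_{uj}$ is preserved within a factor $(1+\varepsilon)/(1-\varepsilon)$. In both models, an edge weight is a nonnegative combination of $\widetilde\Phi_{uj}$ and $(d_ud_j)^{-1/2}$, with exactly known coefficients. An entry of the $l$-th power is a sum of products of $l$ such weights. This proves the first claim.

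For the second, apply Theorem 1 with CN to the bipartite double cover. There $F_{uv}$ counts the three-step walks from $u$ to $v$, and this number equals $\square_{uv}+d_u+d_v-1$. ∎

## 4 Lower Bounds

### 4.1 Reduction Settings

The *BMM hypothesis* states that no combinatorial algorithm multiplies two $n\times n$ Boolean matrices in time $O(n^{3-\delta})$ for any $\delta>0$ [15]. The word "combinatorial" is informal and excludes Strassen-type methods. We therefore state our results as reductions. Both the reductions and the algorithm above are combinatorial.

A *constant-factor algorithm* returns all normalized weights $\widetilde\Phi_{uj}$ within a fixed factor $C$, with probability at least $2/3$. Taking medians makes the failure probability polynomially small. Approximate CIRs give approximate normalized weights, so the lower bounds also apply to CIRs.

Let $\mathcal A$ and $\mathcal B$ be indexed families of sets. A *batch* $(A,\mathcal C)$ consists of a set $A\in\mathcal A$ and a subfamily $\mathcal C\subseteq\mathcal B$. For each $B\in\mathcal C$, it asks whether $A\cap B=\emptyset$. We assume the following.

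- No pair $(A,B)$ is queried twice.
- Each $A$ has at most $\ell$ elements and occurs in at most $\ell$ batches.
- Each $B$ has at most $h$ elements and occurs in at most $h$ batches.

Let $n_{BB'}$ be the number of batches containing both $B$ and $B'$. The *interference* of the query $B$ in the batch $(A,\mathcal C)$ is

$$\sum_{B'\in\mathcal C\setminus\{B\}}\big(|B\cap B'|+n_{BB'}\big).$$

Fix an integer $K>32C^4$. In this section, put

$$z=(K+1)\ell,\qquad y=(K+1)h,\qquad T=\lceil y\,g(z,y)/g(y,y)\rceil.$$

**Lemma 7.** One call to a constant-factor algorithm, on a graph with $O(|\mathcal A|T\ell+|\mathcal B|h)$ edges, correctly answers every intersecting query and every disjoint query of interference at most $h$. The remaining work is linear in this size.

*Proof.* Create $T$ items for each $A$, one item for each $B$, and one leaf item for each batch. Create $K$ users for each element, adjacent to the items whose set contains that element. For each batch $(A,\mathcal C)$, create a user adjacent to the copies of $A$, the members of $\mathcal C$, and the batch's leaf. Finally, add users of degree one until every copy of an $A$ has degree $z$ and every $B$ has degree $y$. The graph has the stated size.

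Let $u$ be the user of the batch $(A,\mathcal C)$, and let $B\in\mathcal C$. Put $\Theta=T/g(z,y)$, so that $\Theta\ge y/g(y,y)$. Each copy of $A$ shares exactly $K|A\cap B|+1$ neighbors with $B$. If $A$ and $B$ intersect, then $F_{uB}\ge K\Theta/2$.

Suppose instead that they are disjoint and the interference is at most $h$. We bound the contributions of the copies of $A$, of $B$ itself, of the other members of $\mathcal C$, and of the leaf, in that order:

$$F_{uB}\le\frac{T}{g(z,y)}+\frac{y}{g(y,y)}+\frac{Kh}{g(y,y)}+\frac1{g(1,y)}\le4\Theta.$$

For the leaf $o$, the value $F_{uo}$ is within a factor $2$ of $\sum_{i\in N_u}1/g(d_i,1)$. Since $F_{uB}=F_{uo}\widetilde\Phi_{uB}/\widetilde\Phi_{uo}$, we obtain $F_{uB}$ within a factor $2C^2$. Answer "disjoint" exactly when this estimate is at most $8C^2\Theta$. An intersecting query has estimate at least $K\Theta/(4C^2)>8C^2\Theta$. ∎

### 4.2 Comparison with Matrix Multiplication

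**Theorem 2.** Let $0<\delta\le1/6$. Either of the following yields Boolean matrix multiplication in time $\tilde O(n^{3-\delta})$:

1. a constant-factor algorithm for CN or LHN that runs in time $O(m^{5/4-\delta})$;
2. a constant-factor algorithm for any admissible similarity that runs in time $O(m^{7/6-\delta})$.

*Proof.* We first multiply an $a\times\lambda$ matrix by a $\lambda\times\sigma p$ matrix, where $p\ge\sigma$ is prime. Let $\nu$ be a divisor of $\sigma$. Index the columns of the second matrix by the points $(\alpha,\beta)\in\{0,\dots,\sigma-1\}\times\mathbb Z_p$.

A row with support $X$ becomes the set $A=\mathbb Z_\nu\times X$. A column $(\alpha,\beta)$ with support $Y$ becomes the set $B=\{\alpha\bmod\nu\}\times Y$. The corresponding entry of the product is $1$ exactly when $A$ and $B$ intersect.

Row number $\gamma$ receives $p$ batches, namely the lines

$$\{(\alpha,\gamma\alpha+\beta_0):0\le\alpha<\sigma\},\qquad\beta_0\in\mathbb Z_p.$$

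Every row–column pair is queried exactly once, and every column lies in $a$ batches. Two distinct points of a batch determine $\gamma\bmod p$, so $n_{BB'}\le\lceil a/p\rceil$. Only $\sigma/\nu$ members of a batch have a given residue $\alpha\bmod\nu$. Every query therefore has interference at most

$$\lambda\sigma/\nu+\sigma\lceil a/p\rceil. \tag{4}$$

Choose the parameters as follows. The primes exist by Bertrand's postulate.

| Similarity | $a$ | $\sigma$ | $\nu$ | $p$ | $\ell$ | $h$ | $T$ | Edges |
|---|---|---|---|---|---|---|---|---|
| CN | $\lambda$ | $\lambda$ | $\lambda$ | $[\lambda^2,2\lambda^2]$ | $2\lambda^2$ | $2\lambda$ | $y$ | $O(\lambda^4)$ |
| LHN | $\lambda^2$ | $\lambda$ | $1$ | $[\lambda,2\lambda]$ | $2\lambda$ | $2\lambda^2$ | $z$ | $O(\lambda^4)$ |
| Any | $\lambda^2$ | $\lambda^2$ | $\lambda$ | $[\lambda^2,2\lambda^2]$ | $2\lambda^2$ | $2\lambda^2$ | $y$ | $O(\lambda^6)$ |

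In each row, $\nu\lambda$ and $p$ are at most $\ell$, while $\lambda$, $a$ and (4) are at most $h$. Thus Lemma 7 computes the whole product. Its volume $V=a\lambda\sigma p$ is at least $\lambda^5$ in the first two rows and at least $\lambda^7$ in the third. Under the assumed running times, the product costs $\tilde O(V\lambda^{-4\delta})$.

Take $\lambda=\lceil n^{1/4}\rceil$, so that all three dimensions are $O(n)$. An $n\times n$ product splits into $O(n^3/V)$ such products, for a total time of $\tilde O(n^{3-\delta})$. ∎

### 4.3 Further Probe

**Exponent 5/4 for every similarity.** An instance of *Spread Disjointness* has a universe of size $\lambda^2$, families with $|\mathcal A|=\lambda^2$ and $|\mathcal B|=\lambda^3$, and a set of disjointness queries $(A,B)$. It satisfies three conditions.

- Every set has at most $2\lambda$ elements.
- Each $A$ occurs in at most $2\lambda^2$ queries, and each $B$ in at most $2\lambda$.
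- For each $A$, every element lies in at most $2\lambda$ of the sets queried with $A$.

If each membership and each query is present independently with probability $1/\lambda$, these conditions hold with high probability by Chernoff bounds. Answering the queries one at a time costs $\tilde O(\lambda^5)$. We know no polynomially faster combinatorial algorithm, even for these random instances.

**Theorem 3.** Let $0<\delta\le1/4$. For any admissible similarity, a constant-factor algorithm with running time $O(m^{5/4-\delta})$ solves Spread Disjointness in time $\tilde O(\lambda^{5-4\delta})$, with high probability.

*Proof.* Give each $A$ exactly $\lambda$ batches, and assign each of its queries to one of them uniformly and independently. Fix a query $(A,B)$. Each other set $B'$ queried with $A$ joins its batch with probability $1/\lambda$.

Over these sets, $\sum_{B'}|B\cap B'|\le4\lambda^2$. Conditional on $B'$ joining the batch, $\mathbb E\,n_{BB'}\le1+2\lambda/\lambda=3$. The expected interference is therefore at most $4\lambda+6\lambda=10\lambda$.

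Take $h=\ell=20\lambda$. Then $T=y$, and the graph of Lemma 7 has $O(\lambda^4)$ edges. By Markov's inequality, each query has interference at most $h$ with probability at least $1/2$. Repeat $O(\log\lambda)$ times, and answer "disjoint" if any repetition does. ∎

**Exact computation.** The next result shows that the speedup in Theorem 1 depends on allowing error.

**Theorem 4.** Let $0<\delta\le1/2$. For CN, LHN, JC or SC, computing all CIRs exactly in time $O(m^{3/2-\delta})$ yields Boolean matrix multiplication in time $O(n^{3-2\delta})$.

*Proof.* Add a zero row $A_0$ to the first matrix. Create an item for each row of the first matrix and each column of the second. Create a user for each coordinate, adjacent to the items whose support contains it. For each row $A$, add a user $u_A$ adjacent to $A$ and to all columns. Pad the rows to a common degree with users of degree one. The graph has $O(n^2)$ edges, and

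$$F_{u_AB}-F_{u_{A_0}B}=s(A,B)-s(A_0,B).$$

At fixed degrees, each of the four similarities is strictly increasing in the number of common neighbors. The difference is therefore nonzero exactly when $A$ and $B$ intersect. ∎

## 5 Related Work

**Similarity and butterfly counting.** CIR and CAGCN are due to Wang et al. [1]. MinHash [14] estimates Jaccard similarities, but the number of hashes it needs for relative error grows as the similarity shrinks. Exact 4-cycle counting is studied in [3, 4, 5]. The closest earlier estimator is the per-edge neighbor sampling of Sanei-Mehri, Sarıyüce and Tirthapura [6], and Lemma 4 is a variant of it. More recent approximation algorithms [11, 12, 13] estimate the total number of cycles, whereas Theorem 1 gives a guarantee at every edge.

**Sampling and supersaturation.** Lemma 2 adapts the counting argument of Kővári, Sós and Turán [7]. Arguments of this kind also underlie fast 4-cycle listing [8]. Counting an edge from its light endpoint is a standard device in average-degree estimation [9, 10], and vertex sampling is used for cycle counting in [11, 12]. Lemma 5 applies these ideas to all the graphs $H_{uj}$ at once, without access to their degrees.

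**Fine-grained complexity.** The best combinatorial BMM bound we know is $n^3/2^{\Omega(\sqrt{\log n})}$ [16]. Spread Disjointness is a version of the unbalanced all-edges triangle problem of Vassilevska Williams and Xu [17], with a promise similar to the quasirandomness condition of Jin and Xu [18]. Alman and Vassilevska Williams [19] recently refuted the 3SUM and APSP hypotheses with algebraic algorithms for related triangle problems. We use neither hypothesis, and we claim no optimality against algebraic algorithms.

## 6 Conclusion

All CIRs of a graph can be approximated to relative error $\varepsilon$ in time $\tilde O(\varepsilon^{-2}m^{5/4})$. Under the BMM hypothesis, exact combinatorial computation needs exponent $3/2$, and $5/4$ is the optimal combinatorial exponent of approximation for CN and LHN.

For JC and SC, that hypothesis places the exponent between $7/6$ and $5/4$. The matching bound for these two rests on the hardness of Spread Disjointness, which is a less established assumption. Our results concern $\widehat L=1$ and are asymptotic, and we have not run experiments. Longer paths and smaller logarithmic factors remain to be studied.

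## Appendix A. Admissibility of the Topological Metrics

**CN and LHN.** These are $c_{ij}$ and $c_{ij}/(d_id_j)$. Take $\pi_{ij}=1$, with $g(a,b)=1$ and $g(a,b)=ab$ respectively. The usual cosine similarity is also admissible, with $g(a,b)=\sqrt{ab}$.

**JC and SC.** As defined in [1], these are $c_{ij}/|N_i\cup N_j|^\eta$, with $\eta=1$ and $\eta=1/2$ respectively. Put $\theta=c_{ij}/(d_i+d_j)\le1/2$, so that $|N_i\cup N_j|=(d_i+d_j)(1-\theta)$. Take

$$g(a,b)=\tfrac12(a+b)^\eta,\qquad \pi_{ij}=\tfrac12(1-\theta)^{-\eta}\in[1/2,1].$$

This $g$ satisfies the first condition of Definition 1. For the second condition, the binomial series gives

$$\pi_{ij}=\sum_{n\ge0}2^{-n-1}\kappa_n(2\theta)^n,\qquad \kappa_n=\prod_{l=1}^n\frac{l-1+\eta}{l}\in[0,1].$$

Draw $n$ with probability $2^{-n-1}$. Then draw $n$ independent uniform entries from the concatenation of the adjacency lists of $i$ and $j$. Each entry is a common neighbor with probability $2\theta$. Return $\kappa_n$ if all of them are common neighbors, and $0$ otherwise. The result lies in $[0,1]$, has mean $\pi_{ij}$, and takes expected time $O(\log m)$.
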